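\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,enumerate,bm}
\usepackage[margin=1.05in]{geometry}
\usepackage{natbib}

\newcommand{\eps}{\varepsilon}
\newcommand{\mF}{\mathcal{F}}
\newcommand{\mG}{\mathcal{G}}
\newcommand{\mP}{\mathcal{P}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbG}{\mathbb{G}}
\newcommand{\bx}{\bm{x}}
\newcommand{\fdr}{\mathrm{FDR}}
\newcommand{\fnr}{\mathrm{FNR}}
\newcommand{\Tseq}{T_{\mathrm{seq}}}
\newcommand{\Tfix}{T_{\mathrm{fix}}}
\newcommand{\pf}{\noindent\textbf{Proof.} }
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]

\begin{document}

\title{\bf\Large The $J^{-4/5}$ law for optimal sequential FDR control in $J$ data streams}
\author{Claude}
\date{Autonomous unpublished manuscript}
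\maketitle

\begin{abstract}
We determine how much sequential sampling can save when $J$ Gaussian data streams are stopped together and the false discovery and non-discovery rates (FDR, FNR) are controlled at fixed levels. Measure sample size in units of information, and let a positive fraction of the streams contain signals. Under a convexity condition on the levels, and when observations arrive in small increments, the best fixed-sample test needs $t^*+O(J^{-1}\log^2J)$ and the best sequential test needs $t^*-(\kappa+o(1))J^{-4/5}$ on average. The constant $t^*$ is explicit, and $\kappa$ is an explicit multiple of the value of a parameter-free stopping problem for fractional Brownian motion with Hurst index $3/4$. The lower bound holds even when the number of signals is known. It is attained, with exact error control, by a procedure that does not know this number and that monitors kernel density estimates of the log-likelihood ratios at the rejection threshold. Every optimal stopping time must fluctuate on the scale $J^{-2/5}$. The same expansion holds for pFDR/pFNR control.
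\end{abstract}

\section{Introduction}

The main reason to test sequentially is to use fewer observations. For a single data stream the saving is large and well understood; see \citet{Doerks26} for the Brownian case. This paper asks how much of it survives when many streams must be stopped at the same time and the errors are measured by FDR \citep{Benjamini95} and FNR.

Existing optimality theory for a common stopping time lets the error levels $\alpha,\beta$ tend to $0$. Building on \citet{De12}, \citet{Song17} proved that the gap and gap-intersection rules are first-order optimal for familywise error (FWE) control. \citet{He21} carried this over to FDR/FNR and pFDR/pFNR when the number of streams is $J=o(|\log(\alpha\wedge\beta)|^{1/4})$. For fixed $J$, \citet{Liu26} strengthened such results to optimality within an additive constant. In these regimes the same rules serve for FWE and FDR, and He and Bartroff asked whether optimal procedures for the two metrics are ever forced to differ.

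FDR is normally used in the opposite regime, with conventional levels and large $J$. There \citet{Roy23} constructed, in a two-group model, a rule whose stopping time converges to a constant while that of the gap rule diverges. This leaves open how far below the fixed sample size a sequential rule can go. A clue appears in the simulations of \citet{He21}. With $\alpha=\beta=.05$ and signals in half of the streams, the gap rule saves 22\% over its fixed-sample counterpart when $J=10$, but only 4\% when $J=100$.

We solve this problem in the Gaussian model of those simulations. Let $\theta$ be the mean of a signal. Under the condition on the levels in Definition~\ref{def:reg}, we show that
\begin{equation}\label{intro}
\left\{\begin{array}{c}\text{smallest fixed}\\ \text{sample size}\end{array}\right\}-
\left\{\begin{array}{c}\text{smallest expected}\\ \text{sample size}\end{array}\right\}
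=\frac{\kappa+o(1)}{\theta^2J^{4/5}}
\end{equation}
to within one observation, uniformly in $\theta>0$, and we identify $\kappa>0$. The result has three further parts. First, every procedure that obtains a fixed share of this saving has a stopping time with relative fluctuations of exact order $J^{-2/5}$. This answers the question of He and Bartroff at fixed levels. Second, the saving is attained by a new rule, based on kernel density estimates with bandwidth of order $J^{-1/5}$. Third, that rule needs no prior information. Exact knowledge of the number of signals, which can halve the sample size as $\alpha,\beta\to0$, affects neither term of the expansion here.

Two ideas in the proof come from elsewhere. The first is to write the posterior risk of a sequential test through local time at the decision threshold, as in \citet{Johnson18}. The second is that occupation times of independent Brownian particles fluctuate like fractional Brownian motion with index $3/4$; see \citet{Deuschel94} and \citet{Bojdecki12}. The Bayesian problem of stopping a fixed number of Brownian streams together was studied by \citet{Ekstrom22}. To our knowledge, neither the order nor the constant in \eqref{intro} was known.

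Section~\ref{sec:setup} gives the notation and the basic estimates. Section~\ref{sec:m} treats a known number of signals, and Section~\ref{sec:bds} treats bounds on that number, including no bounds at all. Section~\ref{sec:num} evaluates the constants in an example, and Section~\ref{sec:disc} discusses the scope of the results.

\section{Set up and outline of the argument}\label{sec:setup}

\subsection{Notation and assumptions}

Let $A\subseteq[J]=\{1,\dots,J\}$ be the set of signals, and put $\xi_j=\bm1\{j\in A\}$, $m=|A|$ and $\pi=m/J$. Under $P_A$ the observations $X_n^j$, $n\ge1$, $j\in[J]$, are independent $N(\theta\xi_j,1)$ with $\theta>0$ known. Put $\delta=\theta^2$. The log-likelihood ratio of stream $j$ after $n$ observations can be written as $\lambda^j(n\delta)$, where
\[
\lambda^j(t)=(\xi_j-\tfrac12)t+B^j(t)
\]
and the $B^j$ are independent standard Brownian motions. Let $(\mF_t)$ be generated by the $\lambda^j$ and an independent randomizing variable.

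A \emph{procedure} $(T,D)$ is a stopping time $T$ with values in $\{0,\delta,2\delta,\dots\}$ and an $\mF_T$-measurable set $D\subseteq[J]$ of rejected nulls. The Brownian bridges between grid points do not depend on $A$ and can be simulated. These are therefore exactly the randomized procedures that take $T/\delta$ observations from each stream. We also allow $\delta=0$, meaning continuous observation, and $\delta$ may depend on $J$.

With $R=|D|$, $V=|D\setminus A|$ and $W=|A\setminus D|=V+m-R$, the error metrics are
\[
\fdr_A=E_A\Big(\frac V{R\vee1}\Big),\qquad \fnr_A=E_A\Big(\frac W{(J-R)\vee1}\Big).
\]
The levels $\alpha,\beta\in(0,1)$ are fixed. For a class $\mP$ of signal sets, $\Delta_\mP$ is the set of procedures with $\fdr_A\le\alpha$ and $\fnr_A\le\beta$ for all $A\in\mP$. We use $\mP_{\ell,u}=\{A:\ell\le|A|\le u\}$ and $\mP_m=\mP_{m,m}$. Unsubscripted $P$ and $E$ refer to the average of $P_A$ over $A\in\mP_m$. Define
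\[
\Tseq(m)=\inf_{(T,D)\in\Delta_{\mP_m}}ET,
\]
and let $\Tfix(m)$ be the same infimum over nonrandom $T$. Random relabeling of the streams shows that $\Tseq(m)$ is also the infimum of $\max_{A\in\mP_m}E_AT$. We do not minimize at a single $A$, since a procedure tailored to $A$ need only confirm that the truth is close to $A$.

We write $\phi,\Phi$ for the standard normal density and distribution function, and $z(e)=\Phi^{-1}(1-e)$.

\subsection{The fixed-sample benchmark}

A randomly chosen $\lambda^j(t)$ has the density $f_t$ of $\pi N(t/2,t)+(1-\pi)N(-t/2,t)$. Reject the upper fraction $\rho$ of this mixture, and let $v(t,\rho)$ be the rejected mass that comes from noise. The false discovery and non-discovery proportions are then
\[
\bx_\pi(t,\rho)=\Big(\frac{v(t,\rho)}{\rho},\ \frac{v(t,\rho)+\pi-\rho}{1-\rho}\Big).
\]
This is a diffeomorphism from $(0,\infty)\times(0,1)$ onto the rectangle $(0,1-\pi)\times(0,\pi)$. Its inverse is
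\[
\rho=\rho_\pi(x,y)=\frac{\pi-y}{1-x-y},\qquad t=\tau_\pi(x,y)=(z_0+z_1)^2,
\]
where $z_i=z(e_i)$, $e_0=\rho x/(1-\pi)$ and $e_1=(1-\rho)y/\pi$. The rejection threshold is $(z_0^2-z_1^2)/2$.

For $\beta<\pi<1-\alpha$, let $t^*,\rho^*,c^*$ be the time, rejected fraction and threshold at $(x,y)=(\alpha,\beta)$. Put
\begin{gather*}
f^*=f_{t^*}(c^*),\qquad \mu=(\mu_1,\mu_2)=-\nabla\tau_\pi(\alpha,\beta),\qquad H=\nabla^2\tau_\pi(\alpha,\beta),\\
\Lambda^*=t^*+\mu_1\alpha+\mu_2\beta,\qquad \dot v=\partial_tv(t^*,\rho^*),\qquad \dot\bx=\partial_t\bx_\pi(t^*,\rho^*).
\end{gather*}
Differentiating $\tau_\pi(\bx_\pi(t,\rho))=t$ gives $\mu\cdot\dot\bx=-1$ and $\mu\cdot\partial_\rho\bx_\pi=0$. Both entries of $\dot\bx$ are negative, and the entries of $\partial_\rho\bx_\pi$ have opposite signs. Hence $\mu_1,\mu_2>0$.

\begin{definition}\label{def:reg}
A value $\pi\in(\beta,1-\alpha)$ is \emph{regular} if
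\begin{enumerate}[(i)]
\item $H$ is positive definite;
\item $\tau_\pi(x,y)+\mu_1x+\mu_2y>\Lambda^*$ at every point $(x,y)\ne(\alpha,\beta)$ of the rectangle; and
\item $\Lambda^*<\min\{\mu_1(1-\pi),\mu_2\pi\}$.
\end{enumerate}
When (i) holds we put $\gamma=1/(\mu^\top H^{-1}\mu)$.
\end{definition}

Regularity says that nothing is gained by tossing a coin, before sampling, to choose among fixed-sample tests. Condition (iii) covers the tests that reject or accept everything without data. The next result verifies regularity at small levels and in the example from the Introduction.

\begin{proposition}\label{prop:reg}
(1) All $\pi$ in a given compact subset of $(0,1)$ are regular once $(\alpha\vee\beta)|\log(\alpha\wedge\beta)|$ and $\alpha\vee\beta$ are small enough. (2) If $\alpha=\beta\le.05$, then $\pi=1/2$ is regular.
\end{proposition}

\pf Let $\mathcal M(z)=\Phi(-z)/\phi(z)$. For $z>0$, the function $z\mathcal M(z)=\int_0^\infty e^{-u-u^2/(2z^2)}du$ increases to $1$.

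For part (1), put $a_1=dx/x$, $a_2=dy/(\pi-y)$ and $a_3=(dx+dy)/(1-x-y)$. The Hessian form of $z_0$ is
\[
\mathcal M(z_0)\big[a_1^2+a_2^2-a_3^2-(1-z_0\mathcal M(z_0))(a_1-a_2+a_3)^2\big].
\]
As $(x,y)\to0$, the bracket tends to $a_1^2+(1-\pi^2)a_2^2$ as a form in $(a_1,a_2)$. The same argument applies to $z_1$. So $\tau_\pi$ has a positive definite Hessian on a fixed square $(0,x_0]^2$. At $(\alpha,\beta)$ we have
\[
\mu_1\sim\frac{2(z_0+z_1)}{\alpha z_0},\qquad \mu_2\sim\frac{2(z_0+z_1)}{\beta z_1},\qquad \Lambda^*\sim(z_0+z_1)^2.
\]
Thus $\Lambda^*/\mu_i=O((\alpha\vee\beta)|\log(\alpha\wedge\beta)|)$. This gives (iii), and also (ii) outside the square. Convexity gives (ii) inside it.

For part (2), let $z=z(\alpha)$. Then $\mu_1=\mu_2=4z/\phi(z)$ and $\Lambda^*/\mu_1=z\phi(z)+2\alpha<.27$. So (iii) holds, and only $s=x+y<.27$ matters in (ii). There $e_0,e_1\le s/(1-s)<.37$. With $r=4xy\le s^2$,
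\[
(1-s)(\sqrt{e_0}+\sqrt{e_1})^2=s-r+\sqrt{r(1-2s+r)}\le2s(1-s),
\]
because the middle expression increases in $r$. Thus $\sqrt{e_0}+\sqrt{e_1}\le2\bar u$, where $\bar u=\sqrt{s/2}<\sqrt{.135}$.

Let $\zeta(u)=z(u^2)$. The derivative of $\log(-\zeta')$ with respect to $\log u$ is $1-2\zeta\mathcal M(\zeta)$, so $-\zeta'$ first decreases and then increases on $(0,\sqrt{.37}]$. Moreover $-\zeta'(\sqrt{.135})>3.3>-\zeta'(\sqrt{.37})$. Hence $\zeta''(\bar u)>0$, and on this interval $\zeta$ lies above its tangent at $\bar u$, touching it only there. It follows that $\tau_{1/2}(x,y)\ge4z(s/2)^2$, with equality only for $x=y$ and with an excess of order $(x-y)^2$ near $(\alpha,\alpha)$. Since $4z(s/2)^2$ has a positive second derivative, (i) and (ii) follow.\qed

\subsection{The limiting stopping problem}

For $s>0$ let
\[
G_s(x)=\int_0^s u^{-1/2}\phi(x/\sqrt u)\,du,\qquad G_s'(x)=-2\,\mathrm{sgn}(x)\Phi(-|x|/\sqrt s),
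\]
and let $G_s=0$ for $s\le0$. Thus $G_s(x)=E|x+B(s)|-|x|$ is the mean local time at $0$, up to time $s$, of a Brownian motion started at $x$. Put $k_0=8\phi(0)/3$. Let $\mathcal W$ be white noise on $\mathbb R^2$, let $\mG_s$ be generated by its restriction to $(-\infty,s]\times\mathbb R$, and define
\[
Y(s)=k_0^{-1/2}\iint\big[G'_{s-u}(x)-G'_{-u}(x)\big]\,\mathcal W(du,dx),\qquad s\in\mathbb R.
\]
The function $G_{s+u}-G_u$ solves the heat equation in $u\ge0$ with initial value $G_s$. The energy identity in $L^2(\mathbb R)$ therefore gives
\begin{equation}\label{energy}
\int_0^\infty\langle G'_{s+u}-G'_u,\,G'_{r+u}-G'_u\rangle\,du=\langle G_s,G_r\rangle,\qquad r,s\ge0.
\end{equation}
Direct integration gives $\|G_s\|^2=(\sqrt2-1)k_0s^{3/2}$ and $\int_0^s\|G_u'\|^2du=(2-\sqrt2)k_0s^{3/2}$. Hence $E(Y(s)-Y(r))^2=|s-r|^{3/2}$, so $Y$ is a two-sided fractional Brownian motion with index $3/4$. We take a continuous version. Define
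\[
\Gamma=\sup_\sigma E\big[Y(\sigma)-\sigma^2/2\big],
\]
where $\sigma$ ranges over bounded real-valued $(\mG_s)$-stopping times. Rescaling the white noise shows that replacing $\sigma^2/2$ by $b\sigma^2/2$ changes the value to $b^{-3/5}\Gamma$. The time scale and the constant in our results are
\begin{equation}\label{kappa}
h=\Big(\frac{k_0}{Jf^*\gamma^2}\Big)^{2/5},\qquad
\kappa=\Gamma\,\gamma^{-3/5}\Big(\frac{k_0}{f^*}\Big)^{4/5},\qquad\text{so that}\quad \kappa J^{-4/5}=\Gamma\gamma h^2.
\end{equation}

\begin{proposition}\label{prop:Gamma}
$.137<\Gamma<.86$.
\end{proposition}

\pf Take $\sigma=s$ if $E[Y(s)-Y(-s)\mid\mG_{-s}]>0$, and $\sigma=-s$ otherwise. By \eqref{energy} this conditional expectation has variance $(\sqrt2-1)(2s)^{3/2}$. The rule therefore earns $\phi(0)(\sqrt2-1)^{1/2}(2s)^{3/4}-s^2/2$, which exceeds $.137$ at $s=.4$.

For the upper bound we use the Sudakov--Fernique inequality in the form of \citet{Vitale00}: of two Gaussian processes with the same mean function, the one with larger increment variances has the larger expected supremum. Let $B$ be a two-sided Brownian motion and $Z$ an independent standard normal. Since $|s|^{3/2}\le\frac38|s|+\frac23s^2$, completing the square gives
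\[
\Gamma\le E\sup_s\Big[\sqrt{\tfrac38}B(s)+\sqrt{\tfrac23}Zs-\frac{s^2}2\Big]=\frac13+\Big(\frac38\Big)^{2/3}E\sup_s\Big[B(s)-\frac{s^2}2\Big].
\]
The last expectation is $.99619\ldots$ \citep[equation (2.5)]{Janson10}.\qed

\subsection{Summary of our approach and basic estimates}

The posterior error of the best decision falls, on average, only while some $\lambda^j$ is at the threshold $c^*$. So the effective sample size is the total local time at $c^*$. Over a window of length $s$, its average over the streams fluctuates by $J^{-1/2}s^{3/4}$, and part of this fluctuation can be predicted from the streams now near $c^*$. Moving the stopping time by $s$ costs order $s^2$ once the error constraints are accounted for. The two effects balance at $s\asymp J^{-2/5}$, where both are of order $J^{-4/5}$. Three lemmas make this precise.

In this subsection $\pi$ ranges over a compact set on which Definition~\ref{def:reg}(i) holds, and $t_0,t_1$ are constants with $0<t_0<t^*<t_1$ throughout that set. Constants $c,C>0$ may change from line to line. All estimates are for large $J$ and are uniform in $\pi$. An event is \emph{negligible} if its probability is $O(J^{-3})$. Put
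\[
\eps=J^{-1/2}\log J,\qquad d(t,\rho)=|t-t^*|+|\rho-\rho^*|,
\]
and note that $\eps=o(h)$. Let $L^j$ be the local time (occupation density) of $\lambda^j$ at $c^*$, and define
\[
\Xi(t)=\frac1{Jf^*}\sum_{j}\big[L^j(t)-L^j(t^*)\big]-\frac1{f^*}\int_{t^*}^tf_u(c^*)\,du,\qquad
Y_J(s)=\frac{\Xi(t^*+hs)}{\gamma h^2},
\]
for $t$ and $t^*+hs$ in $[t_0,t_1]$. Both processes have mean zero under every $P_A$, $A\in\mP_m$.

Let $q_j(t)=P(j\in A\mid\mF_t)$. The posterior probability of $A$ is proportional to $\exp\sum_{j\in A}\lambda^j(t)$, also at bounded stopping times, so the $q_j$ are ordered like the $\lambda^j$. For $\rho\in(0,1)$ with $J\rho$ an integer, let $J\hat v(t,\rho)$ be the sum of $1-q_j(t)$ over the $J\rho$ streams with the largest $\lambda^j(t)$. This is the smallest posterior mean of $V$ among decisions with $R=J\rho$.

\begin{lemma}\label{lem:post}
There is a process $U$, bounded by $C$, with the following properties.
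\begin{enumerate}[(1)]
\item Off a negligible event, for all $t\in[t_0,t_1]$ and all $\rho$, we have $|U(t)|\le C\eps$ and
\[
|\hat v(t,\rho)-v(t,\rho)-\dot v\,U(t)|\le C\eps\,(\eps+d(t,\rho)).
\]
\item For every stopping time $T\in[t_0,t_1]$, $\ |EU(T)-E\,\Xi(T)|\le C\eps\,(\eps+E|T-t^*|)$.
\end{enumerate}
\end{lemma}

\pf Let $F_t$ be the distribution function of $f_t$, and $\hat F_t$ the empirical distribution function of the $\lambda^j(t)$. Write $\bbP_tg=\int g\,dF_t$ and $\bbG_tg=\int g\,d(\hat F_t-F_t)$. Then $E_A\bbG_tg=0$. Off a negligible event,
\begin{equation}\label{dkw}
\sup_{t_0\le t\le t_1}\sup_x|\hat F_t(x)-F_t(x)|\le\eps .
\end{equation}
To see this, apply Hoeffding's inequality with deviation $\eps/2$ on a grid of mesh $J^{-3}$ in $t$ and mesh $J^{-1}$ in $x\in[-J,J]$. Off a negligible event no stream moves by more than $1/J$ in one time cell, and $F_t(x)$ is Lipschitz in both variables, so \eqref{dkw} follows. It implies $\bbG_tg=O(\eps)$ for $g$ of bounded variation.

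For part (1), assume \eqref{dkw}. Let
\[
p(x)=\frac{\pi e^x}{1-\pi+\pi e^x},\qquad w=p'=p(1-p).
\]
For every real $\nu$, the posterior law of $(\xi_i)$ is that of independent Bernoulli variables with means $p(\lambda^i+\nu)$, conditioned to sum to $m$. If $S_j$ is the unconditioned sum with the $j$th term omitted, then
\[
\frac{q_j}{1-q_j}=\frac{p(\lambda^j+\nu)}{1-p(\lambda^j+\nu)}\cdot\frac{\Pr(S_j=m-1)}{\Pr(S_j=m)}.
\]
If a sum of independent Bernoulli variables has an integer mean, that mean is a mode \citep{Darroch64}. Choose $\nu_-$ and $\nu_+$ so that $S_j$ has mean $m-1$ and $m$, respectively. Then $p(\lambda^j+\nu_-)\le q_j\le p(\lambda^j+\nu_+)$. At both values, the increasing function
\[
J^{-1}\sum_ip(\lambda^i+\nu)=\pi+\bbG_tp+\nu\,\bbP_tw+O(\nu^2+\eps|\nu|)
\]
equals $\pi+O(1/J)$. Therefore $\nu_\pm=-\bbG_tp/\bbP_tw+O(\eps^2)$, and uniformly in $j$,
\begin{equation}\label{q}
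q_j=p(\lambda^j)-w(\lambda^j)\,\bbG_tp/\bbP_tw+O(\eps^2).
\end{equation}

Let $\sum'$ denote summation over the top $J\rho$ streams, and let $d=d(t,\rho)$. Then
\begin{equation}\label{layer}
\frac1J{\sum}'p(\lambda^j)=\int\min\{\rho,1-\hat F_t\}\,w\,dx,\qquad
\rho-v(t,\rho)=\int\min\{\rho,1-F_t\}\,w\,dx.
\end{equation}
The two minima differ by at most $\eps$. Suppose $\eps+d$ is smaller than a suitable constant. Since $f^*>0$, both minima equal $\rho$ for $x<c^*-C(\eps+d)$, and both equal their second argument for $x>c^*+C(\eps+d)$. So the integrals in \eqref{layer} differ by
\[
\bbG_t(p-p(c^*))^++O(\eps(\eps+d)).
\]
For larger $d$ this estimate is trivial. Replacing $w$ by $w'$ in \eqref{layer} similarly gives
\[
J^{-1}{\sum}'w(\lambda^j)=b^*\,\bbP_tw+O(\eps+d),\qquad b^*=\bbP_{t^*}(w\bm1_{(c^*,\infty)})/\bbP_{t^*}w.
\]
Summing \eqref{q} now yields
\[
\hat v=v-\bbG_t\psi+O(\eps(\eps+d)),\qquad \psi=(p-p(c^*))^+-b^*p.
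\]
Thus part (1) holds with $U(t)=-\bbG_t\psi/\dot v$.

For part (2), the It\^o--Tanaka formula gives
\begin{equation}\label{tanaka}
d\psi(\lambda^j)=\psi'(\lambda^j)\,dB^j+\psi'(\lambda^j)(\xi_j-p(\lambda^j))\,dt+\tfrac12w(c^*)\,dL^j.
\end{equation}
In the mixture $f_t$, the conditional probability of a signal given $\lambda$ is $p(\lambda)$. So the average over $j$ of the $dt$ coefficients has mean zero. By Hoeffding's inequality, at each fixed $t$ this bounded average is at most $\eps$ in absolute value off a negligible event. Its integral from $t^*$ to $T$ therefore has expectation $O(\eps E|T-t^*|+J^{-3})$.

Formula \eqref{tanaka} also holds with $b^*$ replaced by $0$. Together with \eqref{layer}, it shows that
\[
-\dot v=\partial_t\bbP_t(p-p(c^*))^+\big|_{t=t^*}=\tfrac12w(c^*)f^*.
\]
The centered local time term in $U(T)-U(t^*)$ is thus exactly $\Xi(T)$. The martingale term has mean zero by optional stopping, and $EU(t^*)=0$.\qed

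\medskip
We record a consequence. Fix $\rho_0>0$. Suppose a procedure stops at $T\in[t_0,t_1]$ and rejects the top $J\rho$ streams, where $\rho\in[\rho_0,1-\rho_0]$ may be random. Then its error rates, averaged over $\mP_m$, satisfy
\begin{equation}\label{errors}
(\fdr,\fnr)=E\bx_\pi(T,\rho)+\dot\bx\,E\,\Xi(T)+O\big(\eps^2+\eps\,Ed(T,\rho)\big).
\end{equation}

\begin{lemma}\label{lem:tight}
For nonrandom $s$ and $r>0$, and any random variable $\sigma$ in the domain of $Y_J$,
\begin{align}
E\sup_{|s'-s|\le r}|Y_J(s')-Y_J(s)|^2&\le Cr^{3/2},\label{t1}\\
E\big[|Y_J(\sigma)-Y_J(s)|;\ |\sigma-s|>r\big]&\le Cr^{-1/4}\|\sigma-s\|_2,\label{t2}\\
E|Y_J(\sigma)-Y_J(s)|&\le C\|\sigma-s\|_2^{3/4}.\label{t3}
\end{align}
\end{lemma}

\pf Work under $P_A$. For $u\ge t_0$ the density of $\lambda^j(u)$ is bounded, and the transition density over time $u'-u$ is at most $(u'-u)^{-1/2}$. By the Markov property,
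\[
E_A(L^j(t')-L^j(t))^2\le C\int_t^{t'}\!\!\int_u^{t'}(u'-u)^{-1/2}du'\,du\le C(t'-t)^{3/2}.
\]
Independence and \eqref{kappa} give $E|Y_J(s')-Y_J(s)|^2\le C|s'-s|^{3/2}$. At level $k$ of a dyadic partition, the largest increment therefore has $L^2$ norm at most $Cr^{3/4}2^{-k/4}$. Summing over $k$ gives \eqref{t1}.

Applying \eqref{t1} with radii $2^kr$ shows that $\sup_{|s'-s|>r}|Y_J(s')-Y_J(s)|/|s'-s|$ has $L^2$ norm at most $Cr^{-1/4}$. The Cauchy--Schwarz inequality gives \eqref{t2}. Taking $r=\|\sigma-s\|_2$ in \eqref{t1} and \eqref{t2} gives \eqref{t3}.\qed

\medskip
Weak convergence of $Y_J$ alone would not control optimal stopping values, so the next lemma also tracks the forecasts of $Y_J$. Fix $s_0<\dots<s_K$, and put
\[
Z^j(s)=\frac{\lambda^j(t^*+hs)-c^*}{\sqrt h},\qquad a=(k_0f^*J\sqrt h)^{-1/2}.
\]
For $k<l$ define
\[
N^J_{kl}=a\sum_j\big[G_{s_l-s_k}(Z^j(s_k))-E_AG_{s_l-s_k}(Z^j(s_k))\big],\qquad
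N_{kl}=E[Y(s_l)-Y(s_k)\mid\mG_{s_k}].
\]

\begin{lemma}\label{lem:clt}
The following hold as $J\to\infty$.
\begin{enumerate}[(1)]
\item The variables $N^J_{kl}$ and $Y_J(s_k)-Y_J(s_0)$ converge jointly in law to $N_{kl}$ and $Y(s_k)-Y(s_0)$.
\item If $t^*+h\sigma_J$ is a stopping time and $\sigma_J\in\{s_0,\dots,s_K\}$, then for every $b>0$,
\[
\limsup E\big[Y_J(\sigma_J)-b\sigma_J^2/2\big]\le b^{-3/5}\Gamma.
\]
\end{enumerate}
\end{lemma}

\pf Let $M_k$ be the vector with entries $M_{kl}=E[Y(s_l)-Y(s_0)\mid\mG_{s_k}]$, $0\le l\le K$, and let $M_{-1}=0$. Each $M_k-M_{k-1}$ is centered Gaussian, and for $k\ge1$ it is independent of $\mG_{s_{k-1}}$. By \eqref{energy}, its covariance matrix has entries
\begin{equation}\label{cov}
\frac{\langle G_{s_l-s_0},G_{s_{l'}-s_0}\rangle}{k_0}\quad(k=0),\qquad
\int_{s_{k-1}}^{s_k}\frac{\langle G'_{s_l-u},G'_{s_{l'}-u}\rangle}{k_0}\,du\quad(k\ge1).
\end{equation}

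Work under $P_A$. Then $dZ^j=d\tilde B^j\pm\frac12\sqrt h\,ds$ for independent standard Brownian motions $\tilde B^j$. The density of $Z^j(s)$ is at most $C\sqrt h$. Its average over $j$, divided by $f^*\sqrt h$, tends pointwise to $1$. Let $\tilde L^j(s)$ be the local time of $Z^j$ at $0$ during $[s_0,s]$. By \eqref{kappa},
\[
Y_J(s)-Y_J(s_0)=a\sum_j\big[\tilde L^j(s)-E_A\tilde L^j(s)\big].
\]
Apply the formulas of It\^o and Tanaka to the two terms of $G_s(x)=E|x+B(s)|-|x|$. For $s_0\le s\le s_l$ this gives
\begin{equation}\label{forecast}
\tilde L^j(s)+G_{s_l-s}(Z^j(s))=G_{s_l-s_0}(Z^j(s_0))+\int_{s_0}^sG'_{s_l-u}(Z^j(u))\,dZ^j(u).
\end{equation}
Put $M^J_{-1}=0$ and
\[
M^J_{kl}=a\sum_j\Big[G_{s_l-s_0}(Z^j(s_0))-E_AG_{s_l-s_0}(Z^j(s_0))+\int_{s_0}^{s_k}G'_{s_l-u}(Z^j(u))\,d\tilde B^j(u)\Big].
\]
After centering, summing and multiplying by $a$, the drift part of \eqref{forecast} has variance $O(a^2Jh^{3/2})=O(h)$. Hence, in $L^2$,
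\begin{equation}\label{approx}
Y_J(s_k)-Y_J(s_0)=M^J_{kk}+o(1),\qquad N^J_{kl}=M^J_{kl}-M^J_{kk}+o(1).
\end{equation}

Let $\mathcal H_k=\mF_{t^*+hs_k}$, with $\mathcal H_{-1}$ trivial. Given $\mathcal H_{k-1}$, the increment $M^J_k-M^J_{k-1}$ is a sum of $J$ independent centered vectors. By the density bound and the Burkholder--Davis--Gundy inequality, their unconditional $r$th absolute moments sum to $O((J\sqrt h)^{1-r/2})=o(1)$ for $r=3,4$. The conditional covariance of the increment is itself a sum of independent terms. Its mean tends to \eqref{cov} by dominated convergence, and its variance tends to $0$ by the bound for $r=4$. Lindeberg's replacement argument therefore gives
\begin{equation}\label{lind}
E_A\sup_x\Big|E_A\big[g(x+M^J_k-M^J_{k-1})\mid\mathcal H_{k-1}\big]-Eg(x+M_k-M_{k-1})\Big|\to0
\end{equation}
for $g$ with bounded derivatives of orders one to three. By mollification, \eqref{lind} holds for every Lipschitz $g$. Part (1) follows from \eqref{approx} and \eqref{lind}.

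For part (2), define Lipschitz functions of $x=(x_0,\dots,x_K)$ by $\Psi_K(x)=x_K-bs_K^2/2$ and
\begin{equation}\label{bellman}
\Psi_k(x)=\max\big\{x_k-bs_k^2/2,\ E\Psi_{k+1}(x+M_{k+1}-M_k)\big\}.
\end{equation}
By \eqref{lind}, $\Psi_k(M_k^J)$ is a supermartingale up to errors that are $o(1)$ in $L^1$. It dominates $M^J_{kk}-bs_k^2/2$. Since $EY_J(s_0)=0$, the $\limsup$ in part (2) is at most $E\Psi_0(M_0)$. This is the value of the limiting problem restricted to the grid, so it is at most $b^{-3/5}\Gamma$.\qed

\section{Number of signals known exactly}\label{sec:m}

\subsection{Main result}

\begin{theorem}\label{thm:m}
Let $I$ be a compact set of regular values. The following hold as $J\to\infty$, uniformly in $m/J\in I$ and $\delta\ge0$.
\begin{enumerate}[(1)]
\item The best fixed sample size satisfies
\[
t^*-CJ^{-1}\log^2J\le\Tfix(m)\le t^*+CJ^{-1}\log^2J+\delta.
\]
\item The best expected sample size satisfies
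\[
t^*-(\kappa+o(1))J^{-4/5}\le\Tseq(m)\le t^*-(\kappa+o(1))J^{-4/5}+\delta.
\]
If $\delta=o(J^{-2/5})$ the last term can be dropped, so that
\[
\Tseq(m)=t^*-(\kappa+o(1))J^{-4/5}.
\]
\item Fix $\kappa'>0$. There is a constant $C$ such that every $(T,D)\in\Delta_{\mP_m}$ with $ET\le t^*-\kappa'J^{-4/5}$ satisfies
\[
C^{-1}J^{-4/5}\le E\min\{(T-t^*)^2,1\}\le CJ^{-4/5},
\]
as well as $\mathrm{Var}(T)\ge C^{-1}J^{-4/5}$ and $E(R/J-\rho^*)^2\le CJ^{-4/5}$.
\end{enumerate}
\end{theorem}

\pf We first prove an inequality valid for every $(T,D)\in\Delta_{\mP_m}$. Put $\rho=R/J$ and
\[
\mathcal L=T+\mu_1\frac V{R\vee1}+\mu_2\frac W{(J-R)\vee1}-\Lambda^*.
\]
The error constraints give $ET-t^*\ge E\mathcal L$.

If $\rho<\rho_0$ then $W/J\ge\pi-\rho_0$, and if $\rho>1-\rho_0$ then $V/J\ge1-\pi-\rho_0$. By Definition~\ref{def:reg}(iii) we can fix $\rho_0$ so small that $\mathcal L\ge c$ in both cases, with $\rho^*\in(\rho_0,1-\rho_0)$. Take $t_1=1+\max_I\Lambda^*$, so that $\mathcal L\ge1$ when $T>t_1$.

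Let $Q(t,\rho)=t+\mu\cdot\bx_\pi(t,\rho)-\Lambda^*$. It extends continuously to $t=0$, where $\bx_\pi=(1-\pi,\pi)$ and $Q>0$. By regularity and compactness,
\[
Q(t,\rho)\ge c\,d(t,\rho)^2\qquad\text{on }[0,t_1]\times[\rho_0,1-\rho_0].
\]
Fix $t_0>0$ so small that $Q(t_0,\cdot)\ge2t_0$. In the coordinates $\bm y=\bx_\pi(t,\rho)-(\alpha,\beta)$ we have $Q=\frac12\bm y^\top H\bm y+O(|\bm y|^3)$ and $t-t^*=-\mu\cdot\bm y+O(|\bm y|^2)$. Also $\bm y^\top H\bm y\ge\gamma(\mu\cdot\bm y)^2$ by the Cauchy--Schwarz inequality. So for any $\eta\in(0,1)$ and all sufficiently small $c_\eta>0$,
\begin{equation}\label{Q}
Q(t,\rho)\ge Q_\eta(t)+3c_\eta d(t,\rho)^2,\qquad Q_\eta(t)=\min\{(1-\eta)\gamma(t-t^*)^2/2,\ c_\eta\}.
\end{equation}

Let $T'=(T\vee t_0)\wedge t_1$ and $d=d(T',\rho)$. We claim that
\begin{equation}\label{claim}
E\mathcal L\ge E\big[Q_\eta(T')+2c_\eta d^2-U(T')\big]-C_\eta\eps^2.
\end{equation}
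The negligible event of Lemma~\ref{lem:post} contributes $O(J^{-3})$ and may be ignored. The bracket in \eqref{claim} is then at most $C(c_\eta+\eps)$.

The event $\mathcal E=\{T\le t_1,\ \rho_0\le\rho\le1-\rho_0\}$ belongs to $\mF_{T'}$. Off $\mathcal E$ we have $\mathcal L\ge c$, which exceeds the bracket if $c_\eta$ is small. On $\mathcal E$ the decision is $\mF_{T'}$-measurable. Lemma~\ref{lem:post}(1), together with $W=V+m-R$ and $\mu\cdot\dot\bx=-1$, gives
\[
E[\mathcal L\mid\mF_{T'}]\ge Q(T',\rho)-U(T')-C\eps(\eps+d)-t_0\bm1\{T<t_0\}.
\]
When $T<t_0$ the right side is at least $t_0-C\eps$, which again exceeds the bracket. When $T\ge t_0$, use \eqref{Q} and $C\eps d\le c_\eta d^2+C_\eta\eps^2$. This proves \eqref{claim}.

Put $\sigma_J=(T'-t^*)/h$. Apply Lemma~\ref{lem:post}(2) and absorb its error in the same way, to obtain
\begin{equation}\label{key}
ET-t^*\ge EQ_\eta(T')+c_\eta Ed^2-\gamma h^2EY_J(\sigma_J)-C_\eta\eps^2.
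\end{equation}

For part (1), a nonrandom $T$ has $EY_J(\sigma_J)=0$, so \eqref{key} gives the lower bound. For the upper bound, reject the top $\lfloor J\rho^*\rfloor$ streams at time $t^*+C'\eps^2$. This rule is symmetric in the streams. By \eqref{errors} it meets both constraints if $C'$ is large, because the entries of $\dot\bx$ are negative. Postponing the announcement to the next grid point costs at most $\delta$.

For part (3), suppose first only that $ET\le t^*$. Since $\|\sigma_J\|_2^2\le Ed^2/h^2$, \eqref{key} and \eqref{t3} give
\[
Ed^2/h^2\le C(Ed^2/h^2)^{3/8}+o(1).
\]
Therefore
\begin{equation}\label{bdd}
Ed^2\le Ch^2\qquad\text{and}\qquad\|\sigma_J\|_2\le C.
\end{equation}
If $ET\le t^*-\kappa'J^{-4/5}$, then \eqref{key} also forces $EY_J(\sigma_J)\ge c$. Taking $s=E\sigma_J$ in \eqref{t3} shows that $\mathrm{Var}(\sigma_J)\ge c$. Part (3) follows, since $\mathrm{Var}(T)\ge\mathrm{Var}(T')$ and $(T'-t^*)^2$ is within constant factors of $\min\{(T-t^*)^2,1\}$.

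For the lower bound in part (2) we may assume $ET\le t^*$, so \eqref{bdd} holds. Let $n$ and $1/r$ be positive integers. Clip $\sigma_J$ to $[-n,n]$, round it up to a multiple of $r$, and call the result $\tilde\sigma_J$. Then $t^*+h\tilde\sigma_J$ is a stopping time.

By \eqref{t1}, \eqref{t2} and \eqref{bdd}, clipping changes $EY_J(\sigma_J)$ by at most $Cn^{-1/4}$. By \eqref{t1} on each of the $2n/r$ cells, rounding changes it by at most $Cn^{1/2}r^{1/4}$. Since $Q_\eta(t)$ increases with $|t-t^*|$, for large $J$ we also have $Q_\eta(T')\ge\gamma h^2[(1-\eta)\tilde\sigma_J^2/2-nr]$. Now \eqref{key} and Lemma~\ref{lem:clt}(2) give
\[
\limsup\frac{t^*-ET}{\gamma h^2}\le(1-\eta)^{-3/5}\Gamma+Cn^{-1/4}+Cn^{1/2}r^{1/4}+nr.
\]
Let $r\to0$, then $n\to\infty$, then $\eta\to0$. By \eqref{kappa} this is the lower bound.

The upper bound for $\delta=o(J^{-2/5})$ is Theorem~\ref{thm:bds}(1)--(2), whose upper bound is proved without using the present theorem. For general $\delta$, round the stopping time for $\delta=0$ up to the grid.\qed

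\medskip
Subtracting part (2) from part (1) and dividing by $\delta=\theta^2$ gives \eqref{intro}.

\subsection{Comparison with FWE control and the gap rule}

\begin{corollary}
Let $m/J\to\pi$, with $m/J$ in a compact set of regular values.
\begin{enumerate}[(1)]
\item A procedure whose type 1 and 2 FWEs on $\mP_m$ are at most $\alpha$ and $\beta$ has
\[
ET\ge2(1-\alpha-\beta)\log(J-m+1)-2\log2.
\]
\item Suppose $\alpha\pi\ne\beta(1-\pi)$. Every procedure in $\Delta_{\mP_m}$ that always rejects exactly $m$ nulls has $ET\ge t^*+c$ for large $J$. This includes the gap rule with any valid threshold.
\end{enumerate}
\end{corollary}

\pf For part (1), fix $m-1$ signals and place the last one uniformly among the other streams. On $\mF_T$, the Kullback--Leibler divergence of $P_A$ from the law with only the $m-1$ fixed signals is $E_AT/2$. Since $P_A(D\ne A)\le\alpha+\beta$, Fano's inequality gives the bound after averaging over the fixed signals.

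For part (2), the assumption says that $\rho^*\ne\pi$ in the limit, so $d\ge c$ in \eqref{key}. The term involving $Y_J$ is $O(h^{5/4})$ by \eqref{t3}.\qed

\section{Bounds on the number of signals, or none}\label{sec:bds}

We now construct a procedure that attains the bound without knowing $m$. It imitates a nearly optimal rule for the limiting problem.

A \emph{plan} consists of a grid $s_0<\dots<s_K$ and smooth, compactly supported functions $\omega_k:\mathbb R^{K-k}\to[0,1]$ for $k<K$. On reaching $s_k$, the plan halts with probability $\omega_k((N_{kl})_{l>k})$, and it always halts at $s_K$. Let $\sigma$ be the grid point at which it halts.

For every $\eta>0$ there is a plan with
\begin{equation}\label{plan}
E\sigma=0\qquad\text{and}\qquad E[Y(\sigma)-\sigma^2/2]\ge\Gamma-\eta.
\end{equation}
Indeed, by continuity of $Y$, the value on a suitable finite grid is close to $\Gamma$. In \eqref{bellman} with $b=1$, the difference $\Psi_k(x)-x_k$ depends only on $(x_l-x_k)_{l>k}$. So an optimal rule on the grid halts when $(N_{kl})_{l>k}$ lies in a certain Borel set. Approximating the indicators of these sets in $L^1$ by smooth functions changes the value arbitrarily little. Finally, translate the grid by $-E\sigma$. By translation invariance of the white noise, this preserves $EY(\sigma)=E[Y(\sigma)-Y(s_0)]$, and it does not increase $E\sigma^2$.

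Fix such a plan, put $g_0=EY(\sigma)-2\eta$, and let $\chi>0$ be a small constant. Let $I$ be a compact set of regular values, and let $I_r$ be its closed $r$-neighborhood. Fix $r$ so that $I_{3r}\subset(\beta,1-\alpha)$ and $H$ is positive definite on $I_{3r}$. Fix $t_0,t_1$ with $0<t_0<t^*<t_1$ there. The \emph{kernel rule} proceeds as follows.

\begin{enumerate}[\bf Step 1.]
\item Choose $J_0=\lceil J^{9/10}\rceil$ \emph{pilot} streams at random, and call the other $J_1=J-J_0$ the \emph{main} streams. At time $t_0$ compute
\[
\tilde\pi=\frac12+\frac1{J_0t_0}\sum_{j\text{ pilot}}\lambda^j(t_0).
\]
If $\tilde\pi\notin I_r$, use the \emph{fallback}: sample until the first permitted time at or after $32\log J$, and reject the streams with $\lambda^j>0$. Otherwise continue.

\item Let $\hat\pi$ be the multiple of $1/J_1$ in $I_{3r}$ nearest to $\tilde\pi$. Write $\hat t,\hat c,\hat h,\hat a,\hat\gamma,\hat{\bm e}$ for $t^*,c^*,h,a,\gamma$ and $\bm e=-\gamma H^{-1}\mu$ evaluated at $\hat\pi$. Run the plan with looks at the times $u_k=\hat t+\hat h(s_k-\chi)$, replacing $N_{kl}$ by
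\[
\hat N_{kl}=\hat a\sum_{j\text{ main}}\Big[G_{s_l-s_k}\Big(\frac{\lambda^j(u_k)-\hat c}{\hat h^{1/2}}\Big)-b_{kl}(\lambda^j(u_k))\Big].
\]
Here $b_{kl}$ is the affine function that gives the summand mean zero, for given $\hat\pi$, under both noise and signal. Let $\hat\sigma$ be the grid point at which the plan halts.

\item Let $\bar s$ be the mean that $\hat\sigma$ would have, for the given $\hat\pi$, if exactly $J_1\hat\pi$ main streams were signals. Put
\[
S=\hat h(\hat\sigma-\bar s),\qquad \bm z=(\alpha,\beta)+S\hat{\bm e},\qquad T_0=\tau_{\hat\pi}(\bm z)-\hat\gamma\hat h^2g_0.
\]
Round $T_0$ at random, without bias, to an adjacent multiple $T$ of $\delta$, with $T=T_0$ if $\delta=0$. Stop at $T$ and reject the $\lfloor J\rho_{\hat\pi}(\bm z)\rfloor$ streams with the largest $\lambda^j(T)$.
\end{enumerate}

The $\hat N_{kl}$ are centered and scaled kernel density estimates at the threshold, with bandwidth of order $\hat h^{1/2}\asymp J^{-1/5}$. The rule uses them to select working error levels $\bm z$ whose mean is essentially $(\alpha,\beta)$.

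\subsection{Main result and its application to pFDR/pFNR control}

\begin{theorem}\label{thm:bds}
Let $I$ be a compact set of regular values, and let $\delta=o(J^{-2/5})$. There are kernel rules $(T^*,D^*)$, with $\eta\to0$ sufficiently slowly, for which the following hold.
\begin{enumerate}[(1)]
\item For all large $J$, $(T^*,D^*)\in\Delta_{\mP_{0,J}}$. That is, $\fdr_A\le\alpha$ and $\fnr_A\le\beta$ for every $A\subseteq[J]$.
\item Uniformly over $A$ with $|A|/J\in I$,
\[
E_AT^*=t^*-(\kappa+o(1))J^{-4/5}.
\]
\item For any bounds $0\le\ell\le m\le u\le J$ with $m/J\in I$,
\[
\max_{A\in\mP_m}E_AT^*=\inf_{(T,D)\in\Delta_{\mP_{\ell,u}}}\ \max_{A\in\mP_m}E_AT+o(J^{-4/5}).
\]
\end{enumerate}
\end{theorem}

\pf Fix $\eta$ and the plan. We first take $\pi\in I_{2r}$ and analyze the rule that always proceeds to Steps 2 and 3. This rule is symmetric in the streams, so its operating characteristics under $P_A$ and $P$ agree.

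Put $\eps_1=J^{-9/20}\log J$, so that $\eps_1=o(h)$. Let $m_1$ be the number of signals among the main streams. The estimator $\tilde\pi$ is unbiased. Gaussian tail bounds and Hoeffding's inequality for sampling without replacement show that, off a negligible event,
\begin{equation}\label{pilot}
|\hat\pi-\tilde\pi|\le C/J,\qquad|\hat\pi-\pi|+|m_1/J_1-\pi|\le C\eps_1.
\end{equation}
In particular $E\hat\pi=\pi+O(1/J)$. The exceptional event contributes $o(h^2)$ to the error rates and to $ET$, so we argue on \eqref{pilot}. Conditioning on the pilot will mean conditioning on the choice of pilot streams and on their paths.

\emph{Convergence to the plan.} By \eqref{pilot},
\[
(u_k-t^*)/h\to s_k-\chi,\qquad(\hat c-c^*)/\sqrt h\to0,\qquad\hat h/h\to1,\qquad\hat a/a\to1.
\]
Compare the kernel term of $\hat N_{kl}$ for a main stream with $G_{s_l-s_k}(Z^j(s_k-\chi))$. Given the pilot and $Z^j(s_0-\chi-1)=x$, their mean square difference tends to $0$ and is at most $Ce^{-|x|}$. Integrating against a density bounded by $C\sqrt h$ gives $o(\sqrt h)$. The coefficients of $b_{kl}$ are $O(\sqrt h)$, so that term has variance $O(h)$. The pilot streams contribute variance $O(J_0/J)$ to $N^J_{kl}$.

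Hence $\hat N_{kl}-N^J_{kl}\to0$ in probability, where $N^J$ is formed on the grid $(s_k-\chi)$. Lemma~\ref{lem:clt}(1), translation invariance and the moment bound \eqref{t1} now give
\begin{equation}\label{conv}
E\hat\sigma\to0,\qquad E\hat\sigma^2\to E\sigma^2,\qquad EY_J(\hat\sigma-\chi)\to EY(\sigma).
\end{equation}
Apply the same argument with $\hat\pi$ held fixed, to a signal set with $J_1\hat\pi$ main signals and $\lfloor J_0\hat\pi\rfloor$ pilot signals. It shows that $\bar s\to0$ uniformly in $\hat\pi$.

Since $-\mu\cdot\bm e=1$ and $\bm e^\top H\bm e=\gamma$,
\begin{equation}\label{T0}
T_0=\hat t+S+\hat\gamma S^2/2-\hat\gamma\hat h^2g_0+O(h^3).
\end{equation}
Thus $T=\hat t+\hat h\hat\sigma+o(h)$. For large $J$ this is later than the last look, so $T$ is a stopping time in $[t_0,t_1]$. Also $(T-t^*)/h=\hat\sigma+o(1)$ on \eqref{pilot}. By \eqref{t1}, replacing $\hat\sigma-\chi$ by $(T-t^*)/h$ in \eqref{conv} changes the expectation by at most $C(K+1)^{1/2}\chi^{3/4}+o(1)$. Choose $\chi$ so that the first term is at most $\eta$. Then
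\begin{equation}\label{gain}
E\,\Xi(T)\ge\gamma h^2(g_0+\eta-o(1)).
\end{equation}

\emph{Calibration.} We need $S$ to have mean $o(h^2)$, which is more than \eqref{conv} provides. Given the pilot, the mean of $\hat\sigma$ is the mean of a fixed function of $\hat N$ with bounded second derivatives. The vector $\hat N$ is a sum of independent terms. Each has mean zero and second moment $O(1/J)$, whether its stream is noise or signal. By Taylor's formula, deleting one term changes the mean of $\hat\sigma$ by $O(1/J)$. So does switching one stream between noise and signal. After $|m_1-J_1\hat\pi|$ switches we obtain
\begin{equation}\label{calib}
|E[S\mid\text{pilot}]|\le Ch\eps_1=o(h^2).
\end{equation}

\emph{Error rates and sample size.} By construction,
\[
\bx_{\hat\pi}\big(T_0+\hat\gamma\hat h^2g_0,\ \rho_{\hat\pi}(\bm z)\big)=\bm z.
\]
All three arguments are within $O(h)$ of $(\pi,t^*,\rho^*)$, and $\hat\pi-\pi$ and $T-T_0$ are $o(h)$. Taylor's formula gives
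\[
\bx_\pi(T,R/J)=\bm z+\dot\bx\,(T-T_0-\gamma h^2g_0)+(\pi-\hat\pi)\,\partial_\pi\bx_\pi(t^*,\rho^*)+o(h^2).
\]
Take expectations, using \eqref{calib}, $E(T-T_0)=0$ and $E\hat\pi=\pi+O(1/J)$. Then \eqref{errors} and \eqref{gain} give, in each coordinate,
\begin{equation}\label{slack}
(\fdr,\fnr)=(\alpha,\beta)+\dot\bx\,\big(E\,\Xi(T)-\gamma h^2g_0\big)+o(h^2)\le(\alpha,\beta)-c\eta h^2(1,1).
\end{equation}
Similarly $E\hat t=t^*+O(\eps_1^2)$. So \eqref{plan}, \eqref{conv}, \eqref{T0} and \eqref{calib} give
\begin{equation}\label{ET}
ET=t^*-\gamma h^2\big(g_0-E\sigma^2/2+o(1)\big)\le t^*-\gamma h^2(\Gamma-3\eta-o(1)).
\end{equation}

\emph{The fallback.} The fallback makes any error with probability at most $J\Phi(-\sqrt{8\log J})\le J^{-3}$. If $\pi\notin I_{2r}$, the event $\tilde\pi\in I_r$ is negligible, so both error rates of the kernel rule are $O(J^{-3})$. If $\pi\in I_{2r}$, each error proportion is at most the sum of those of the fallback and of the rule just analyzed. The slack in \eqref{slack} absorbs the extra $J^{-3}$. If $\pi\in I$, the fallback is used with negligible probability, so \eqref{ET} is unchanged.

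Thus for each $\eta$ and all $J\ge J(\eta)$, the kernel rule lies in $\Delta_{\mP_{0,J}}$ and has $E_AT\le t^*-\gamma h^2(\Gamma-4\eta)$ whenever $|A|/J\in I$. Letting $\eta\to0$ slowly proves part (1) and the upper bound in part (2). Since $\Delta_{\mP_{0,J}}\subseteq\Delta_{\mP_{\ell,u}}\subseteq\Delta_{\mP_m}$, the lower bound in Theorem~\ref{thm:m}(2) completes parts (2) and (3).\qed

\medskip
The positive rates are $\mathrm{pFDR}=E(V/R\mid R\ge1)$ \citep{Storey02} and $\mathrm{pFNR}=E(W/(J-R)\mid R\le J-1)$. Following \citet{He21}, we exclude the signal counts $0$ and $J$ for these metrics.

\begin{corollary}
Theorem~\ref{thm:m} holds for pFDR/pFNR control. So does Theorem~\ref{thm:bds}, with $\mP_{1,J-1}$ in place of $\mP_{0,J}$ and with $1\le\ell\le u\le J-1$.
\end{corollary}

\pf The positive rates are at least FDR and FNR, so the lower bounds and Theorem~\ref{thm:m}(3) carry over. The two pairs of metrics coincide for any procedure with $1\le R\le J-1$. For large $J$ our procedures have this property, except possibly in the fallback. If the fallback gives $R\in\{0,J\}$, reverse one randomly chosen decision. This does not increase $P_A(D\ne A)$ for $A\in\mP_{1,J-1}$.\qed

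\section{Numerical illustration}\label{sec:num}

Take $\pi=1/2$ and $\alpha=\beta=.05$, which is regular by Proposition~\ref{prop:reg}. With $z=z(.05)$,
\[
t^*=4z^2=10.82,\qquad f^*=\frac{\phi(z)}{2z}=.03135,\qquad\gamma=\frac{1+z^2}{8z^2}=.1712.
\]
Thus $\kappa\approx48.35\,\Gamma$, and the leading term of the best relative saving is about $4.47\,\Gamma J^{-4/5}$. The table gives the range of this term allowed by Proposition~\ref{prop:Gamma}. Its last row is the saving of the gap rule over the fixed-sample rule that rejects exactly $m$ nulls, as reported for $\theta=1/2$ by \citet[Tables 1 and 2]{He21}.

\begin{center}
\begin{tabular}{|l|c|c|c|}
\hline
$J$&10&100&1000\\ \hline
Leading term of the best saving (\%)&9.7--61&1.5--9.7&0.24--1.5\\ \hline
Reported saving of the gap rule (\%)&22&4&---\\ \hline
\end{tabular}
\end{center}

The reported saving falls by a factor of $5.5$ between $J=10$ and $J=100$, compared with $10^{4/5}\approx6.3$. This agreement is only indicative, since these values of $J$ are small, the achieved error rates in the simulations are not matched exactly, and the gap rule need not be optimal.

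\section{Discussion}\label{sec:disc}

\subsection*{Summary}
At fixed FDR and FNR levels, the benefit of a data-dependent common stopping time is of exact order $J^{-4/5}$. The optimal rule we construct responds to the roughly $J^{4/5}$ streams nearest the threshold, whereas the gap rule responds to two. Since the saving vanishes as $J$ grows, substantial savings in large studies of this kind require more freedom in the design, such as stopping the streams separately \citep{Bartroff20}.

\subsection*{Scope of the results}
The proofs cover independent Gaussian streams with a common known signal size, at regular signal fractions. They do not cover $m=o(J)$. The sharp expansion requires $\theta^2=o(J^{-2/5})$, so that many observations fall in the window where the stopping decision is made. For fixed $\theta$, Theorem~\ref{thm:m} says that the saving is at most $1+o(1)$ observations. The kernel rule was built to prove attainability, and we give no explicit value of $J$ beyond which its guarantees apply. We also know $\Gamma$ only through its definition and the bounds in Proposition~\ref{prop:Gamma}.

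\end{document}
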